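# From Hellinger Distance to Reverse Information Divergence in Log-Convex Families

Claude

*Autonomous unpublished manuscript*

**Abstract**—An estimate $\hat P$ of an unknown probability measure $P$ is judged here by the reverse information divergence $D(\hat P\|P)$, truncated at a constant. In general this loss is not controlled by the Hellinger distance. We show that on log-convex families the two minimax risks are nevertheless tied together. Suppose that such a family can be estimated at rate $n^{-a}$, $0<a<1$, in squared Hellinger distance. Then its members whose densities with respect to one fixed member are bounded above by a given constant can be estimated at rate $n^{-a}\ln^5 n$ in reverse divergence. No lower bound on the densities, common support, smoothness, bracketing or finite dimension is assumed. Without boundedness, uniformly consistent estimation in reverse divergence is still possible whenever the squared Hellinger risks $\rho_n$ satisfy $\sum\rho_n/n<\infty$, and this summability condition cannot be relaxed. The main tools are a Helly-type theorem for divergence balls and a group testing argument that locates the small values of a density.

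**Index Terms**—Density estimation, Hellinger distance, Helly theorem, Kullback–Leibler divergence, log-convex set, minimax risk, reverse I-projection.

## I. INTRODUCTION

The information divergence of a probability measure (PM) $R$ from a PM $P$, both on a measurable space $(X,\mathcal X)$, is

$$D(R\|P)=\int\ln\frac{dR}{dP}\,dR$$

when $R\ll P$, and $+\infty$ otherwise. Two finite measures with $\lambda$-densities $r$ and $p$ have squared Hellinger distance

$$h^2(R,P)=\int(\sqrt r-\sqrt p)^2\,d\lambda .$$

PMs satisfy $h^2\le\min\{D,2\}$. No inequality goes the other way.

### A. Estimation in Reverse Divergence

Following Csiszár and Matúš [9], call a set $\mathcal S$ of PMs *log-convex* if, together with any two members that are not mutually singular, it contains the PMs with densities proportional to $p^tq^{1-t}$, $0<t<1$. The members need not be equivalent. Exponential families of any dimension are log-convex, as are their subfamilies with convex parameter sets and the family of log-concave densities.

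Let $\mathcal S$ be log-convex and let $D(R\|\mathcal S)=\inf_{Q\in\mathcal S}D(R\|Q)$ be finite. By [9, Theorem 1], there is a PM $\Pi$, the generalized reverse I-projection of $R$, such that

$$D(R\|Q)\ge D(R\|\mathcal S)+D(\Pi\|Q),\qquad Q\in\mathcal S. \tag{1}$$

Thus projecting an estimate $\hat P$ never increases $D(\hat P\|P)$, whichever $P\in\mathcal S$ is true. This makes the reverse divergence the natural loss for log-convex models.

Inequality (1) does not tell whether this loss can be made small. The estimate has to avoid the places where the true density is zero or nearly zero, and these may be far too small to show in a sample. We prove that log-convexity largely removes this difficulty.

An *estimator* will be a map from $X^n$ to PMs that takes countably many values, each on a measurable set. For an independent sample $X^n=(X_1,\dots,X_n)$ from $P$, put

$$\rho_n(\mathcal S)=\inf_{\hat P}\sup_{P\in\mathcal S}\mathbb E\,h^2(\hat P,P),\qquad 
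\kappa_n(\mathcal S)=\inf_{\hat P}\sup_{P\in\mathcal S}\mathbb E\min\{D(\hat P\|P),2\}.$$

Then $\rho_n\le\kappa_n$, and $\rho_n$ is nonincreasing. With $\rho_n=\rho_n(\mathcal S)$, let

$$\bar\rho_n=\frac{1+\rho_1+\dots+\rho_n}{n},\qquad \tau_n=\frac1n+\sum_{k\ge0}\rho_{n2^k}.$$

Throughout, $C$ is an absolute constant whose value may change from line to line.

**Theorem 1:** Let $\mathcal S$ be log-convex, $\mu\in\mathcal S$, $B\ge1$, and $\mathcal S_B=\{P\in\mathcal S: P\le B\mu\}$. Then for $n\ge2$

$$\kappa_n(\mathcal S_B)\le C\,(B\ln^2n+\ln^5n)\,\bar\rho_n+C\tau_n .$$

In particular, if $\rho_n(\mathcal S)=O(n^{-a})$ with $0<a<1$, then $\kappa_n(\mathcal S_B)=O(n^{-a}\ln^5n)$.

**Theorem 2:**

i) For every log-convex $\mathcal S$ and all positive integers $m,n$,

$$\kappa_n(\mathcal S)\le C\,(m\sqrt{\rho_n}+\tau_m).$$

Hence $\kappa_n(\mathcal S)\to0$ whenever $\sum_n\rho_n/n<\infty$.

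ii) Let $a_n$ decrease to $0$ and $\sum_n a_n/n=\infty$. Then some log-convex $\mathcal S$, whose members are all bounded by twice one member, has $\rho_n(\mathcal S)=O(a_n+n^{-1/2})$ and $\inf_n\kappa_n(\mathcal S)>0$.

*Remark 1:* Theorem 1 bounds the densities from above only. The members of $\mathcal S_B$ may have different supports and infinite divergences from each other, even when they are very close in Hellinger distance.

*Remark 2:* The countable range of estimators only serves to avoid questions of measurability. For a dominated family on a countably generated $\sigma$-algebra it leaves $\rho_n$ unchanged, because any estimate can be rounded to a countable dense set of densities. The lower bounds in this paper also hold for arbitrary measurable estimators.

*Remark 3:* The proofs establish the existence of estimators and give no efficient algorithm. We do not know whether logarithmic factors are needed in Theorem 1. The rate in Theorem 2 i) is not claimed to be optimal.

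### B. Structure of the Paper

Section II extends the divergence to finite measures and relates it to geometric means. Section III contains a minimax lemma and converts bounds on Hellinger risk into finite nets.

Section IV is geometric. Its main result, Theorem 3, says that divergence balls centered in a log-convex set have a common point after enlargement, provided every $O(m^2)$ of them intersect. The enlargement is governed by $\tau_m$. Theorem 2 i) follows at once.

Section V is statistical. It shows that a sample suffices to locate the set where the true density lies below a given level. Section VI combines the two arguments to prove Theorem 1.

The examples of Section VII show that log-convexity cannot be replaced by convexity, prove Theorem 2 ii), and show that the factor $B$ in Theorem 1 cannot be omitted. Two routine proofs are given in the Appendix.

### C. Previous Results

Estimation with divergence as the loss, and its connection with the geometry of exponential families, goes back at least to Chentsov [7]. The closures of an exponential family in variation and in reverse divergence can differ [10]. This makes a general comparison of the corresponding risks look unlikely at first.

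Le Cam [14] and Birgé [5] bounded Hellinger risks by metric entropy alone. Passing to divergence has usually required control of likelihood ratios, see Barron and Sheu [3], Wong and Shen [17], and Kaji [11].

For the forward loss $D(P\|\hat P)$, the estimate can be mixed with a dominating measure. This device is used by Yang and Barron [18]; for recent results on mixture models see [8]. Mixing is of no help for $D(\hat P\|P)$, where mass has to be removed from unknown places. In that direction, bounds for maximum-likelihood estimates come from inequalities of the type (1) together with bracketing entropy, as in [13] for log-concave densities. We know of no published result that bounds the reverse risk of a general log-convex family by its Hellinger risks.

Several ideas are borrowed. Theorem 3 is in the spirit of the dimension-free Euclidean Helly theorem of [1], and its proof uses the pigeonhole method of partial coloring due to Beck [4] and Spencer [16]. Identity (4) is a form of [9, Eq. (3)]. The mass $Z(w)$ in it is the classical Hellinger transform, see [15]. The information bounds of Section III follow [18]. The majority vote in Lemma 3 is a decoding rule familiar from noisy group testing [2]. Example 2 adapts the heavy-tailed constructions of Ribe and Roberts from the theory of spaces that are not locally convex, see [12].

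## II. GEOMETRIC MEANS OF MEASURES

For finite measures with $\lambda$-densities $r$ and $p$ let

$$\Delta(R\|P)=\int\varphi(r,p)\,d\lambda,\qquad \varphi(r,p)=r\ln\frac rp-r+p,$$

where $\varphi(0,p)=p$, and $\varphi(r,0)=\infty$ for $r>0$. On PMs, $\Delta$ equals $D$. For $p>0$ we have the standard bounds, checked in the Appendix,

$$(\sqrt r-\sqrt p)^2\le\varphi(r,p)\le\Big(2+\ln_+\frac rp\Big)(\sqrt r-\sqrt p)^2. \tag{2}$$

Let $P$ be a PM, and let $R$ have mass $z>0$ and normalization $\bar R=R/z$. Minimization over $z$ gives

$$\Delta(R\|P)=zD(\bar R\|P)+z\ln z-z+1\ge1-e^{-D(\bar R\|P)}.$$

Therefore

$$\min\{D(\bar R\|P),2\}\le3\Delta(R\|P). \tag{3}$$

For $R=0$ this holds with an arbitrary PM as $\bar R$. It thus suffices to construct unnormalized estimates.

Consider PMs $P_0,\dots,P_k$ and nonnegative weights $w_i$ with sum $1$. Their *geometric mean* $G_w$ is the measure with density $\prod p_i^{w_i}$, where $0^0=1$. Its mass $Z(w)$ is at most $1$. If the $P_i$ belong to a log-convex $\mathcal S$ and $Z(w)>0$, then $\bar G_w\in\mathcal S$, by induction on $k$.

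Comparing integrands, and omitting terms of zero weight, we obtain

$$\sum_iw_i\Delta(R\|P_i)=\Delta(R\|G_w)+1-Z(w). \tag{4}$$

So the left-hand side has minimum $1-Z(w)$, attained at $R=G_w$. The choice $R=\bar G_w$ yields

$$\sum_iw_iD(\bar G_w\|P_i)=-\ln Z(w). \tag{5}$$

## III. AUXILIARY RESULTS

The first lemma is a familiar form of the minimax theorem. Its proof is in the Appendix.

**Lemma 1:** Let $\mathcal K$ be a nonempty weakly compact convex subset of a Banach space. Let $f_i:\mathcal K\to(-\infty,\infty]$ be any family of convex, norm lower semicontinuous functions. Suppose that $\inf_{\mathcal K}\sum w_if_i\le0$ for every finite convex combination. Then some $r\in\mathcal K$ satisfies $f_i(r)\le0$ for all $i$.

Until Section VII, $\mathcal S$ is log-convex and all priors are finitely supported. Mutual information is denoted by $I(\cdot\,;\cdot)$.

**Lemma 2:** Let $\mathcal A\subseteq\mathcal S$ and $\eta>\rho_t$. Suppose that $I(Q;X^t)\le I_0$ for every prior on $\mathcal A$, where $X^t$ is a sample from $Q$. Then there is a set of at most $1+\eta^{-1/2}e^{2I_0+2}$ measures that approximates, with $h^2\le16\eta$, each measure $zQ$ with $0\le z\le1$, $Q\in\mathcal A$, and each measure of mass at most $\eta$. It consists of $0$ and of multiples of members of $\mathcal A$.

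*Proof:* Let $Q_1,\dots,Q_N\in\mathcal A$ have pairwise squared distances at least $8\eta$. An estimator of risk at most $\eta$ satisfies $h^2(\hat P,Q_i)<2\eta$ with probability at least $1/2$ under $Q_i$. These $N$ events are disjoint, so Fano's inequality gives $\ln N\le2I_0+2$.

Take a maximal such system. Take also the measures $j^2\eta Q_i$ with integers $0\le j\le\eta^{-1/2}$. Each $zQ$ is within Hellinger distance $\sqrt\eta+\sqrt{8\eta}\le4\sqrt\eta$ of one of them. A measure of mass at most $\eta$ is within $\sqrt\eta$ of $0$. ∎

**Corollary 1:** Let $\mu\in\mathcal S$ and $n\ge2$. There is a finite set $\mathcal N\subset L^2(\mu)$ with

$$\ln|\mathcal N|\le Cn\bar\rho_n\ln n \tag{6}$$

and the following property. If $0\le y\le1$, and the measure with $\mu$-density $y$ is a multiple of a member of $\mathcal S$, then $\|\sqrt y-u\|_2^2\le16\bar\rho_n$ for some $u\in\mathcal N$.

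*Proof:* Let $\mathcal A=\{Q\in\mathcal S:Q\le n\mu\}$ and $\rho_0=2$. For $0\le t<n$, choose an estimator $\hat Q_t$ from $t$ observations with risk at most $\rho_t+1/n$. Put $\tilde Q_t=(1-1/n)\hat Q_t+\mu/n$.

Every $Q\in\mathcal A$ satisfies $Q\le n^2\tilde Q_t$. By (2) and the convexity of $h^2$,

$$D(Q\|\tilde Q_t)\le(2+2\ln n)\big(h^2(Q,\hat Q_t)+2/n\big).$$

Hence, for any prior on $\mathcal A$,

$$I(Q;X^n)=\sum_{t<n}I(Q;X_{t+1}\mid X^t)\le\sum_{t<n}\mathbb E\,D(Q\|\tilde Q_t)\le Cn\bar\rho_n\ln n .$$

Apply Lemma 2 with $t=n$ and $\eta=\bar\rho_n\ge\rho_n+1/n$. If $y$ has mass larger than $\eta$, its normalization belongs to $\mathcal A$. Thus all the functions $y$ are approximated. ∎

## IV. A HELLY THEOREM IN I-DIVERGENCE GEOMETRY

No boundedness or domination is assumed in this section.

**Theorem 3:** There is an absolute constant $C_0$ with the following property. Let $\mathcal S$ be log-convex, $\mathcal C\subseteq\mathcal S$, $\varepsilon:\mathcal C\to[0,\infty)$, and let $m$ be a positive integer. Suppose that for each $\mathcal T\subseteq\mathcal C$ with $|\mathcal T|\le C_0m^2$, some finite measure $R_{\mathcal T}$ satisfies

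$$\Delta(R_{\mathcal T}\|P)\le\varepsilon(P),\qquad P\in\mathcal T .$$

Then a single finite measure $R$ satisfies

$$\Delta(R\|P)\le4\varepsilon(P)+C\tau_m,\qquad P\in\mathcal C. \tag{7}$$

*Proof:* Assume that $\mathcal C$ is nonempty and $\tau_m$ is finite. Fix $P_0\in\mathcal C$ with $\varepsilon(P_0)\le\inf\varepsilon+1/m$.

Let $v=(v_i)$ be nonnegative weights on finitely many $P_i\in\mathcal C$, with sum $|v|\le1$. In this proof, $G_v$ is the geometric mean that gives the remaining weight $1-|v|$ to $P_0$, and $Z(v)$ is its mass. Put

$$\Psi(v)=1-Z(v)-(1-|v|)\varepsilon(P_0)-\sum_iv_i\varepsilon(P_i).$$

We take $C_0$ to be a large integer. By the hypothesis and (4), $\Psi(v)\le0$ when $v$ has fewer than $C_0m^2$ nonzero entries. We claim that

$$\Psi(v)\le C\tau_m\qquad\text{whenever }|v|=1/4. \tag{8}$$

This will be proved by repeatedly shrinking the support of $v$.

Suppose that $|v|\le3/8$ and that $v$ has $k\ge C_0m^2$ nonzero entries. Let $t=\lfloor\sqrt k\rfloor$ and $\eta=\rho_t+1/t$. For a subset $A$ of the support, let $A^c$ be its complement in the support. Let $u_A$ be the square root of the density of $G_{2v1_A}$.

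The mean $G_{2v1_A}$ gives weight at least $1/4$ to $P_0$. If its mass exceeds $\eta$, then by (5) its normalization belongs to

$$\mathcal A=\{Q\in\mathcal S:D(Q\|P_0)\le4\ln t\}.$$

Every prior on $\mathcal A$ satisfies $I(Q;X^t)\le4t\ln t$. Lemma 2 therefore covers all the $u_A$ by $\exp(C\sqrt k\ln k)$ balls of $L^2$-radius $4\sqrt\eta$.

Classify the sets $A$ of size $\lfloor k/2\rfloor$ by a ball containing $u_A$, a ball containing $u_{A^c}$, and the integer $\lfloor k\sum_{i\in A}v_i\rfloor$. If $C_0$ is large, there are at most $e^{k/3}$ classes. There are at least $2^k/(k+1)$ sets, and a Hamming ball of radius $k/10$ contains at most $e^{0.33k}$ of them. Hence some class contains sets $A,A'$ with

$$|A\setminus A'|=|A'\setminus A|>k/20 .$$

Define

$$v'=v1_A+v1_{A'^c},\qquad v''=v1_{A'}+v1_{A^c}.$$

Then $v'+v''=2v$. Each of $v',v''$ has at most $19k/20$ nonzero entries, and its sum differs from $|v|$ by at most $1/k$. Moreover,

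$$Z(v)=\langle u_A,u_{A^c}\rangle=\langle u_{A'},u_{A'^c}\rangle,\qquad Z(v')=\langle u_A,u_{A'^c}\rangle,\qquad Z(v'')=\langle u_{A'},u_{A^c}\rangle .$$

These formulas remain valid when some densities vanish. They give the key estimate

$$Z(v')+Z(v'')-2Z(v)=-\langle u_A-u_{A'},\,u_{A^c}-u_{A'^c}\rangle\le64\eta .$$

The other terms of $\Psi$ are affine in $v$. So at one of $v',v''$ the value of $\Psi$ is at least $\Psi(v)-32\eta$, and we replace $v$ by that vector.

Start from $|v|=1/4$ and repeat this step until fewer than $C_0m^2$ entries remain. The values of $k$ decrease geometrically. Thus $|v|$ changes in total by at most $20/C_0\le1/8$, and every step is permitted.

Always $t\ge m$. For each $j\ge0$, at most $28$ steps have $m2^j\le t<m2^{j+1}$. The total decrease of $\Psi$ is therefore at most

$$C\sum_{j\ge0}\Big(\rho_{m2^j}+\frac1{m2^j}\Big)\le C\tau_m .$$

The final value of $\Psi$ is nonpositive, which proves (8).

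Now let $\mathcal K$ consist of the finite measures $R$ with $\Delta(R\|P_0)\le2$. Their $P_0$-densities form a closed, convex, uniformly integrable set, so $\mathcal K$ is weakly compact in $L^1(P_0)$. With the constant of (8), put

$$f_P(R)=\tfrac34\big[\Delta(R\|P_0)-\varepsilon(P_0)\big]+\tfrac14\big[\Delta(R\|P)-\varepsilon(P)\big]-C\tau_m,\qquad P\in\mathcal C .$$

These functions are convex, and lower semicontinuous by Fatou's lemma.

Given weights $w$ with sum $1$, take $v=w/4$ and $R=G_v$. By (4) and (8), $R\in\mathcal K$ and $\sum w_if_{P_i}(R)\le0$. Lemma 1 provides one $R$ with $f_P(R)\le0$ for all $P\in\mathcal C$. Then

$$\Delta(R\|P)\le3\varepsilon(P_0)+\varepsilon(P)+C\tau_m,$$

and (7) follows from the choice of $P_0$. ∎

*Proof of Theorem 2 i):* Let $\eta>\rho_n$, let $\hat Q$ be an estimator of Hellinger risk at most $\eta$, and put $\gamma=\sqrt\eta/m$. For each value $Q$ of $\hat Q$ consider

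$$\mathcal C=\{P\in\mathcal S:h^2(Q,P)\le\gamma\}.$$

For a nonempty finite $\mathcal T\subseteq\mathcal C$, let the density of $R_{\mathcal T}$ be the minimum of the densities in $\mathcal T$. By (2),

$$\Delta(R_{\mathcal T}\|P)\le2h^2(R_{\mathcal T},P)\le2\sum_{P'\in\mathcal T}h^2(P',P)\le8|\mathcal T|\gamma,\qquad P\in\mathcal T .$$

Theorem 3 gives $R$ with $\Delta(R\|P)\le C(m^2\gamma+\tau_m)$ throughout $\mathcal C$. Use $\bar R$ as the estimate. The true PM lies outside $\mathcal C$ with probability at most $\eta/\gamma$. By (3),

$$\kappa_n\le2\eta/\gamma+C(m^2\gamma+\tau_m)\le C(m\sqrt\eta+\tau_m).$$

Let $\eta\downarrow\rho_n$.

If $\sum\rho_n/n<\infty$, then $\sum_k\rho_{2^k}<\infty$ by monotonicity. Hence $\rho_n\to0$ and $\tau_m\to0$, and the last assertion follows. ∎

## V. LOCATING THE SMALL VALUES OF A DENSITY

In this section and the next, $\mu\in\mathcal S$ is fixed, and densities and norms are taken with respect to $\mu$. We assume that $n$ exceeds a large absolute constant; otherwise Theorem 1 is trivial, because $\tau_n\ge1/n$. With $\mathcal N$ from Corollary 1, write

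$$L=\ln n,\qquad\eta=\bar\rho_n,\qquad H=\ln|\mathcal N|,\qquad d_0=80L .$$

The *depth* of $P\in\mathcal S_B$, with density $p$, is the function

$$F=F_P=\ln(B/p)\in[0,\infty].$$

Mass placed on $\{F\ge d\}$ can cost $d$ times its amount in divergence. This set must therefore be located about $d$ times more accurately than a Hellinger estimate does.

A finer net would be too large for this purpose. Instead, we pool $P$ with about $d/L$ independent copies and apply the same net to their geometric mean. Both the error and the information are then shared among the members of the pool.

**Lemma 3:** Let $P$ be drawn from a prior on $\mathcal S_B$, and let $\bar p_t=\mathbb E[p\mid X^t]$ be the posterior mean density. For $d_0\le d\le n^4$ let

$$\Gamma=\{x:\mathbb E\min\{F(x),d\}\le2d_0\}.$$

There is a set $\Omega\subseteq\Gamma$, determined by the prior and $d$, such that $\mu(\Gamma\setminus\Omega)\le C\eta$ and, for every integer $s\ge1$,

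$$\frac ds\sum_{t=0}^{s-1}\mathbb E\int_{\Omega\cap\{F\ge d\}}\bar p_t\,d\mu\le CL\Big(B\eta+\frac{LH}s\Big). \tag{9}$$

*Proof:* Put $K=1+\lfloor d/(256d_0)\rfloor$ and $\beta=8/d$. Then $K\beta\le1$ and $n^{-5}\le\eta/K$.

Let $P_1=P$, and draw $P_2,\dots,P_K$ independently from the prior. Denote their depths by $F_i$. The function

$$y=\exp\Big(-\beta\sum_{i=1}^KF_i\Big)$$

takes values in $[0,1]$. It is proportional to the density of the geometric mean with weight $\beta$ on each $P_i$ and weight $1-K\beta$ on $\mu$. Corollary 1 thus provides $U\in\mathcal N$ with $\|U-\sqrt y\|_2^2\le16\eta$.

Choose $U$ by a fixed rule from $y$, so that it depends symmetrically on the $P_i$. Since these are independent,

$$K\,I(P;U)\le I(P_1,\dots,P_K;U)\le H. \tag{10}$$

Let $e_x$ be the indicator of the event $|U(x)-\sqrt{y(x)}|>1/4$, and let $q(x)=\mathbb Ee_x$. Then $\int q\,d\mu\le256\eta$. Define

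$$\Omega=\Gamma\cap\{q\le1/16\},$$

so that $\mu(\Gamma\setminus\Omega)\le C\eta$.

The variables $\mathbb E[e_x\mid P_i]-q(x)$ are the projections of $e_x-q(x)$ onto mutually orthogonal subspaces. Bessel's inequality and symmetry give

$$K\operatorname{Var}\big(\mathbb E[e_x\mid P]\big)\le q(x).$$

Call $x\in\Omega$ *exceptional* for $P$ if $\mathbb E[e_x\mid P]>1/8$. By Chebyshev's inequality this has probability at most $256q(x)/K$. Consequently,

$$\mathbb E\,\mu\{x\in\Omega:x\text{ is exceptional for }P\}\le C\eta/K. \tag{11}$$

Fix $P$ and a nonexceptional $x\in\Omega$. If $F(x)\ge d$, then $\sqrt{y(x)}\le e^{-4}$. In this case $U(x)\le0.3$ with conditional probability at least $7/8$.

Suppose instead that $F(x)\le d/16$. Since $x\in\Gamma$, Markov's inequality for the truncated depths gives

$$\Pr\Big\{\sum_{i=2}^KF_i(x)>\frac d{16}\Big\}\le\frac{32(K-1)d_0}{d}\le\frac18 .$$

Outside this event, $\sqrt{y(x)}\ge e^{-1/2}$. So in this case $U(x)>0.3$ with conditional probability at least $3/4$.

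Repeat the construction $T=\lceil40L\rceil$ times with the same $P$ and fresh $P_2,\dots,P_K$, all independent of the sample. Keep only the resulting net points $W=(U_1,\dots,U_T)$. They are conditionally independent given $P$, so (10) implies

$$I(P;W)\le TH/K. \tag{12}$$

Let $A_W$ be the set of $x\in\Omega$ at which $U_l(x)\le0.3$ for at least half of the indices $l$. In each of the two cases above, Hoeffding's inequality bounds the probability of a wrong vote by $e^{-T/8}\le n^{-5}$. Together with (11), this yields

$$\mathbb E\,\mu\big((\Omega\cap\{F\ge d\})\setminus A_W\big)\le C\eta/K,\qquad
\mathbb E\,\mu\big(A_W\cap\{F\le d/16\}\big)\le C\eta/K. \tag{13}$$

We have $p\le B$ everywhere, and $p\le Bn^{-5}$ where $F>d/16$. Hence

$$\mathbb E\,P(A_W)\le CB\eta/K. \tag{14}$$

The statistician does not see $W$. However, $W$ carries so little information that it hardly changes the predictive densities. Let $\bar p_{t,W}=\mathbb E[p\mid X^t,W]$. By (2), the chain rule, data processing and (12),

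$$\sum_{t<s}\mathbb E\big\|\sqrt{\bar p_{t,W}}-\sqrt{\bar p_t}\big\|_2^2\le\sum_{t<s}I(W;X_{t+1}\mid X^t)=I(W;X^s)\le\frac{TH}K .$$

Further, $\bar p_t\le2\bar p_{t,W}+2(\sqrt{\bar p_{t,W}}-\sqrt{\bar p_t})^2$, and $\mathbb E\int_{A_W}\bar p_{t,W}\,d\mu=\mathbb E\,P(A_W)$. Thus (14) gives

$$\frac1s\sum_{t<s}\mathbb E\int_{A_W}\bar p_t\,d\mu\le\frac{CB\eta}K+\frac{2TH}{Ks}.$$

The part of $\Omega\cap\{F\ge d\}$ outside $A_W$ contributes at most $CB\eta/K$, by (13) and $\bar p_t\le B$. Since $d/K\le CL$ and $T\le CL$, inequality (9) follows. ∎

We now apply Lemma 3 at successive depths. Let $d_j=2^jd_0$, and let $J$ be the first index with $d_J\ge n^3$. Then $d_J\le n^4$ and $J\le5L$. For functions $0\le r\le B$ define the auxiliary loss

$$\ell(r,P)=d_0\|\sqrt r-\sqrt p\|_2^2+\sum_{j=0}^Jd_j\int_{\{F\ge d_j\}}r\,d\mu .$$

It is finite and convex in $r$.

**Proposition 1:** For every prior on $\mathcal S_B$, there is a jointly measurable function $r(x;X^n)\in[0,B]$ such that

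$$\mathbb E\,\ell(r,P)\le C(BL^2+L^5)\eta .$$

*Proof:* Put $s=\lfloor n/(2J+2)\rfloor$ and $n_j=\lfloor n/2\rfloor+js$, so that $n_{J+1}\le n$. For $0\le j\le J$, apply Lemma 3 with $d=d_j$ to the posterior given $X^{n_j}$. Call the resulting sets $\Gamma_j$ and $\Omega_j$.

The prior is finitely supported, and these sets are defined by inequalities that are polynomial in the posterior weights. Their indicators are therefore jointly measurable in $x$ and $X^{n_j}$.

Let

$$\hat p_j=\frac1s\sum_{n_j\le t<n_{j+1}}\bar p_t .$$

By (6), $LH/s\le CL^3\eta$. So (9) becomes

$$d_j\,\mathbb E\int_{\Omega_j\cap\{F\ge d_j\}}\hat p_j\,d\mu\le\theta,\qquad\text{where }\theta=C(BL+L^4)\eta. \tag{15}$$

Define

$$r_j=\min\{\hat p_0,\dots,\hat p_j\}\,1_{\Omega_0\cap\dots\cap\Omega_j},\qquad r=r_J,\qquad\tilde p=\min\{\hat p_0,\dots,\hat p_J\}.$$

By (15), the sum over $j$ in $\ell(r,P)$ has expectation at most $(J+1)\theta$. It remains to bound the Hellinger term.

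Let $P'$ be a second draw from the posterior given $X^t$. By convexity, and then by the triangle inequality through an estimator based on $X^t$,

$$\mathbb E\|\sqrt{\bar p_t}-\sqrt p\|_2^2\le\mathbb E\,h^2(P',P)\le4\rho_t .$$

For $t\ge\lfloor n/2\rfloor$ we have $\rho_t\le3\eta$. Hence

$$\mathbb E\|\sqrt{\tilde p}-\sqrt p\|_2^2\le\sum_j\mathbb E\|\sqrt{\hat p_j}-\sqrt p\|_2^2\le12(J+1)\eta. \tag{16}$$

At each point, $r$ equals either $\tilde p$ or $0$. A point outside $\bigcap\Omega_j$ belongs either to some $\Gamma_j\setminus\Omega_j$, or to one of the disjoint sets

$$E_j=(\Omega_0\cap\dots\cap\Omega_{j-1})\setminus\Gamma_j,\qquad1\le j\le J .$$

Here we used $\Gamma_0=X$. The sets of the first kind have total $\tilde p$-mass at most $CB(J+1)\eta$.

For the second kind, note that

$$\min\{F,d_j\}\le d_0+\sum_{i<j}d_i1_{\{F\ge d_i\}} .$$

Thus $\sum_{i<j}d_i\Pr\{F(x)\ge d_i\mid X^{n_j}\}>d_0$ for $x\in E_j$. Both $E_j$ and $r_{j-1}$ are determined by $X^{n_j}$, and $\tilde p\le r_{j-1}$ on $E_j$. Consequently,

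$$d_0\,\mathbb E\int_{E_j}\tilde p\,d\mu\le\sum_{i<j}d_i\,\mathbb E\int_{E_j\cap\{F\ge d_i\}}r_{j-1}\,d\mu
\le\sum_{i<j}d_i\,\mathbb E\int_{E_j\cap\Omega_i\cap\{F\ge d_i\}}\hat p_i\,d\mu .$$

As the $E_j$ are disjoint, (15) bounds the sum of these expressions over $j$ by $(J+1)\theta$. We conclude that

$$\mathbb E\|\sqrt r-\sqrt{\tilde p}\|_2^2\le CB(J+1)\eta+(J+1)\theta/d_0 .$$

Combining this with (16), and using $d_0\le CL$ and $J+1\le CL$, completes the proof. ∎

## VI. ESTIMATES IN BOUNDED SUBFAMILIES

Proposition 1 deals with depths up to about $n^3$. Theorem 3 takes care of all larger depths, including infinite ones.

*Proof of Theorem 1:* Let $\mathcal K$ be the weakly compact set of functions in $L^2(\mu^{n+1})$ with values in $[0,B]$. Consider the functionals

$$r\mapsto\mathbb E_P\,\ell\big(r(\cdot\,;X^n),P\big),\qquad P\in\mathcal S_B .$$

They are convex on $\mathcal K$. They are also equicontinuous in norm, because $P^n\le B^n\mu^n$ and $(\sqrt r-\sqrt{r'})^2\le|r-r'|$. By Proposition 1 and Lemma 1, a single $r\in\mathcal K$ satisfies

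$$\mathbb E_P\,\ell(r,P)\le C(BL^2+L^5)\eta,\qquad P\in\mathcal S_B. \tag{17}$$

Approximate $r$ by a function in $\mathcal K$ that is constant on the rectangles of a finite measurable partition of $X\times X^n$. After enlarging $C$, we may thus assume that $r(\cdot\,;X^n)$ takes finitely many values.

Fix one of these values $r$, and put $\mathcal C=\{P\in\mathcal S_B:\ell(r,P)\le1\}$. For $\mathcal T\subseteq\mathcal C$ with $|\mathcal T|\le C_0n^2$, let $R_{\mathcal T}$ have density $r1_E$, where

$$E=\bigcap_{P\in\mathcal T}\{F_P<d_J\}.$$

The last term of $\ell$ shows that $\int_{E^c}r\,d\mu\le|\mathcal T|/d_J\le C_0/n$.

Let $P\in\mathcal T$. On $E$ we have $\ln_+(r/p)\le F$, so (2) gives

$$\varphi(r,p)\le\begin{cases}(2+d_0)(\sqrt r-\sqrt p)^2,&F<d_0,\\[2pt]2(\sqrt r-\sqrt p)^2+2d_jr,&d_j\le F<d_{j+1}.\end{cases}$$

On $E^c$ the integrand of $\Delta(R_{\mathcal T}\|P)$ is $p$, and $p\le2r+2(\sqrt r-\sqrt p)^2$. Therefore

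$$\Delta(R_{\mathcal T}\|P)\le2\ell(r,P)+2C_0/n,\qquad P\in\mathcal T .$$

Theorem 3 with $m=n$, followed by (3), gives a PM $\bar R$ that depends only on $r$ and satisfies

$$\min\{D(\bar R\|P),2\}\le24\,\ell(r,P)+C\tau_n$$

for $P\in\mathcal C$. The same inequality is trivial for the other members of $\mathcal S_B$. Use $\bar R$ as the estimate, take expectations, and apply (17).

Finally, if $\rho_n=O(n^{-a})$ with $0<a<1$, then $\bar\rho_n$ and $\tau_n$ are both $O(n^{-a})$. ∎

**Corollary 2:** The estimates in Theorems 1 and 2 i) can be chosen in the reverse information closure $\{R:D(R\|\mathcal S)=0\}$ of $\mathcal S$.

*Proof:* Replace each value $R$ with $D(R\|\mathcal S)<\infty$ by its projection $\Pi$. By (1), $D(\Pi\|\mathcal S)=0$, and the loss does not increase. Replace every other value by an arbitrary member of $\mathcal S$. ∎

**Corollary 3:** Let $\mathcal S$ be log-convex and $\gamma>0$. Suppose that $\mathcal S$ can be covered by $\exp O(\epsilon^{-\gamma})$ Hellinger balls of radius $\epsilon$, as $\epsilon\to0$. Then for fixed $\mu\in\mathcal S$ and $B$,

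$$\kappa_n(\mathcal S_B)=O\big(n^{-2/(2+\gamma)}\ln^5n\big).$$

*Proof:* By the theorem of Le Cam and Birgé [14], [5], a cover by $N$ balls of radius $\epsilon$ implies $\rho_n\le C(\epsilon^2+(1+\ln N)/n)$. Hence $\rho_n=O(n^{-2/(2+\gamma)})$, and Theorem 1 applies. ∎

*Remark 4:* As an illustration, consider the densities proportional to $e^{-f}$ on $[0,1]^k$, where $f\ge0$ and $\int(f^2+|\nabla f|^2)\le1$. This family is log-convex and contains the uniform PM. By Jensen's inequality its densities are at most $e$.

Their square roots lie in a Sobolev ball, whose entropy is $O(\epsilon^{-k})$ [6]. Thus $\kappa_n=O(n^{-2/(2+k)}\ln^5n)$. For $k\ge2$, a density in this family may have essential infimum zero on every open subset of the cube.

## VII. EXAMPLES

We shall use histograms relative to a PM $\mu$ and a partition into $N$ cells. The chi-square bound for empirical frequencies, data processing, and the triangle inequality show that the histogram estimate satisfies

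$$\mathbb E\,h^2(\hat P,P)\le2N/n+8\inf_Qh^2(P,Q). \tag{18}$$

Here $Q$ runs over the PMs whose $\mu$-density is constant on each cell.

**Example 1:** Log-convexity cannot be replaced by convexity.

Let $\mu$ be uniform on $[0,1]$. For a dyadic interval $A$ of length at most $1/2$, let $P_A$ be uniform on the complement of $A$. Let $\mathcal S$ be the convex hull of $\mu$ and all the $P_A$. Its densities are at most $2$. Each member is within $2^{1-k}$, in $L^1$ and hence in $h^2$, of a histogram on $2^k$ cells. By (18), $\rho_n=O(n^{-1/2})$.

Fix $k\ge3$. No PM $R$ can satisfy $D(R\|P_A)\le1/2$ for more than half of the intervals of length $2^{-k}$. Indeed, it would vanish on all of these intervals, and then

$$D(R\|P_A)\ge\ln2+\ln(1-2^{-k})>1/2 .$$

The probabilities of any event under $P_A^n$ and $\mu^n$ differ by at most $n2^{-k}$. Averaging over $A$ and letting $k\to\infty$ gives $\kappa_n\ge1/4$ for every $n$.

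**Example 2:** This example proves Theorem 2 ii). For $b\ge1$ put

$$q_b=2^{2^b},\qquad c_b=\min\{2^{-b},\,a_{q_{b+3}}-a_{q_{b+4}}\}.$$

Since $\sum a_n/n=\infty$, we have $\sum2^ba_{q_b}=\infty$. Writing $a_{q_{b+3}}$ as a sum of successive differences shows that

$$\sum_b2^bc_b=\infty,\qquad\sum_{b'>b}c_{b'}\le a_{q_{b+4}}. \tag{19}$$

Let $\mathbb F_b$ be the field with $q_b$ elements, and let $\iota_b:\mathbb F_b\to\{1,\dots,q_b\}$ be a bijection. Equip $Y=\prod_b\mathbb F_b^2$ with the uniform product measure $\nu$, and denote the coordinates by $(x_b,y_b)$. The variables

$$V_{b,j}=\frac{c_bq_b}{\iota_b(x_b+jy_b)},\qquad j\in\mathbb F_b,$$

are pairwise independent. They satisfy

$$\nu\{V_{b,j}>t\}\le c_b/t,\qquad\mathbb E_\nu V_{b,j}\ge c_b\ln q_b,\qquad\mathbb E_\nu V_{b,j}^2\le2c_b^2q_b. \tag{20}$$

Add a point $*$ to $Y$, and let $\mu=(\delta_*+\nu)/2$. Let $\mathcal S$ consist of the PMs with $\mu$-density proportional to $e^{-f}$, where $f(*)=0$ and

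$$f=\sum_{b,j}w_{b,j}V_{b,j}\ \text{ on }Y,\qquad w_{b,j}\ge0,\qquad\sum_jw_{b,j}\le1\ \text{ for each }b .$$

The value $f=\infty$ is allowed. This set is log-convex and contains $\mu$. The normalizing constants are at least $1/2$, so all members are bounded by $2\mu$.

To bound $\rho_n$, choose $b_0$ with $q_{b_0+3}\le n<q_{b_0+4}$. Let $g$ be the part of $f$ with $b>b_0$, and let $g'$ arise from $g$ by truncating each summand at $1$.

By (20), a summand is changed with probability at most $w_{b,j}c_b$, and its truncation has second moment at most $2w_{b,j}c_b$. By (19), $\nu\{g\ne g'\}\le a_n$, and all partial sums of $g'$ have variance at most $2a_n$. Put $\sigma=\mathbb E_\nu g'$. If $\sigma=\infty$, then $g'=\infty$ almost surely, by Chebyshev's inequality. In either case,

$$\mathbb E_\nu\big(e^{-g/2}-e^{-\sigma/2}\big)^2\le2a_n .$$

So each member of $\mathcal S$ is within $Ca_n$ in $h^2$ of a histogram on $\{*\}$ and the cylinders given by the first $b_0$ factors. There are at most $1+q_{b_0}^4\le1+\sqrt n$ cells. Hence (18) yields $\rho_n=O(a_n+n^{-1/2})$.

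For the lower bound, draw $\mathbf j=(j_b)$ uniformly from $\prod\mathbb F_b$. Let $P_{\mathbf j}$ correspond to $f_{\mathbf j}=\sum_bV_{b,j_b}$. The $\nu$-distribution of $f_{\mathbf j}$ does not depend on $\mathbf j$. This function is finite almost surely, because $\nu\{V_{b,j}>2^{-b/2}\}\le2^{-b/2}$. Thus $P_{\mathbf j}(\{*\})=e^{-2\gamma}$ for a constant $0<\gamma<1$.

We claim that for every PM $R$, the event $E=\{\mathbf j:D(R\|P_{\mathbf j})\le\gamma\}$ has probability zero. Suppose it has probability $\delta>0$. Then $R\ll\mu$, and for $\mathbf j\in E$

$$\int f_{\mathbf j}\,dR\le D(R\|P_{\mathbf j})+\ln2\le\gamma+\ln2 .$$

Averaging over $E$ shows that $\bar f=\sum w_{b,j}V_{b,j}$ is $R$-integrable on $Y$, where

$$w_{b,j}=\Pr\{j_b=j\mid E\}\le1/(\delta q_b).$$

By (20), the terms of $\bar f$ with a given $b$ have total mean at least $2^bc_b\ln2$, and total variance at most $2c_b^2/\delta$. The means have an infinite sum and the variances a finite one. Hence $\bar f=\infty$ $\nu$-almost surely.

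It follows that $R(Y)=0$. Then $D(R\|P_{\mathbf j})=2\gamma$, a contradiction, and the claim is proved.

All $P_{\mathbf j}^n$ are dominated by $\mu^n$. By Fubini's theorem, every estimator satisfies $D(\hat P\|P_{\mathbf j})>\gamma$ almost surely, for almost every $\mathbf j$. Thus $\kappa_n\ge\gamma$ for all $n$. Even pointwise consistency in reverse divergence is impossible on this family.

**Example 3:** The factor $B$ in Theorem 1 cannot be replaced by a power of $\ln B$.

Let $n=M^2$ be large. The space consists of a point $*$ and $M$ rows of $n^4$ points each. Let $\mu$ give mass $1/2$ to $*$ and be uniform elsewhere.

For a set $A$ of $n^3$ points in row $j$, let $P_{j,A}$ have $\mu$-density $n$ on $A$, $0$ on the rest of that row, and $1$ elsewhere. Let $\mathcal S$ consist of the normalized geometric means of $\mu$ and these PMs. It is log-convex, and $\mathcal S=\mathcal S_B$ with $B=2n$.

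Consider an unnormalized geometric mean, and let $w_j$ be the total weight of the factors belonging to row $j$. If $w_j>0$, that row has mass at most $n^{w_j-1}/(2M)$. At most one $w_j$ exceeds $1/2$. So the rows with $w_j>0$ have total mass at most $1/M$, and the density is $1$ elsewhere.

Applying (18) to the partition into rows, and to the partition into points, gives

$$\rho_t\le C\min\{M/t+1/M,\ n^5/t\}.$$

Hence $\bar\rho_n$ and $\tau_n$ are both $O(n^{-1/2}\ln n)$.

Say that $R$ *avoids* a row if it charges at most $n^3$ of its points. If $D(R\|P_{j,A})\le1/5$, then $R$ avoids row $j$. It also avoids fewer than half of the rows. Otherwise its support would have $P_{j,A}$-measure at most $0.8$, and $-\ln0.8>1/5$.

For fixed $j$ and uniformly random $A$, the law of the sample is within $O(1/n)$ of $\mu^n$ in variation. This is because the two samples can be coupled to agree unless a point of row $j$ is repeated. Taking $j$ uniform as well, we see that any estimator has loss at most $1/5$ with probability at most $1/2+O(1/n)$. Therefore $\kappa_n(\mathcal S)\ge1/20$ for large $n$.

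## APPENDIX

*Proof of Lemma 1:* The functions are weakly lower semicontinuous, and hence bounded below on $\mathcal K$. By compactness it suffices to treat finitely many, say $f_1,\dots,f_k$. Consider the set

$$\{y\in\mathbb R^k:\text{ some }r\in\mathcal K\text{ has }f_i(r)\le y_i\text{ for all }i\}.$$

It is nonempty, closed and convex, and increasing coordinates does not leave it.

Suppose it misses the origin. By strict separation, there are nonnegative weights with sum $1$ such that $\sum w_iy_i$ has a positive lower bound on the set. Since the coordinates are bounded below, this remains true after a small perturbation that makes all weights positive. That contradicts the hypothesis. ∎

*Proof of (2):* By homogeneity, take $p=1$ and $r=s^2$. The lower bound amounts to $2s(s\ln s-s+1)\ge0$.

For $s\le1$, the upper bound amounts to $3s^2-4s+1-2s^2\ln s\ge0$. This function vanishes at $1$, and its derivative is $4(s-1-s\ln s)\le0$.

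For $s\ge1$, it amounts to $3s^2-4s+1-(4s-2)\ln s\ge0$. This function and its derivative vanish at $1$, and its second derivative is $6-4/s-2/s^2\ge0$. ∎
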